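\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
Optimality of the Singular Control in Frictionless Atom Cooling by Completing a Square
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stefanatos and Li showed that, when the control is unbounded and impulses are allowed, a singular control minimizes the time-averaged energy of frictionless cooling in a harmonic trap for a given duration, and also minimizes the duration for a given averaged energy. We prove this theorem by completing one square. The same identity yields the optimal trajectory, the minimum energy, global optimality and uniqueness. The time-optimal statement then follows by stretching time. A separate short argument treats the control bound $|u|\leq 1$. It proves that the bang-singular-bang policy proposed by the same authors is optimal for an explicit interval of durations starting at the minimum time, provided that the expansion factor $\gamma$ satisfies $\gamma^4>3+2\sqrt2$.
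\end{abstract}

\section{INTRODUCTION}

In frictionless cooling, a harmonic trap is opened in finite time in such a way that every energy level ends with the population it had at the start. The fastest protocols under bounds on the trap frequency are bang-bang \cite{Salamon09,Stefanatos11}. If the bounds are removed and the potential may become expulsive, the process can be made arbitrarily short \cite{Chen10a}, but the atoms then acquire a large energy on the way. This raises the question of the exact trade-off between duration and transient energy.

Chen and Muga \cite{Chen10b} found the optimal path and its time-averaged energy by solving an Euler--Lagrange equation and integrating the cost along the solution. Stefanatos and Li \cite{SL} realized this path by a singular control with two impulses, and showed that it is also time-optimal when the averaged energy is prescribed. Their argument starts from the Maximum Principle and passes to a three-dimensional augmented system. It then uses three Lie-bracket determinants, a sign estimate for hyperbolicity, and a Jacobi field, in order to apply the conjugate point theory of singular arcs \cite{Bonnard03}. The later accounts \cite{Cui16,Zhang21} quote the solution from the earlier literature. The shortest route that we know from existing material is to add to \cite{Chen10b} the textbook fact that extremals of a convex Lagrangian are minimizers \cite{Loewen}. This still takes three separate steps: a nonlinear second-order boundary value problem, a sufficiency argument, and the evaluation of the cost integral.

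In this article these steps are replaced by one identity, Eq.~(\ref{square}) below, which writes the running cost as a square plus a total derivative. The total derivative gives the minimum energy, and the vanishing of the square gives the unique minimizer. Only elementary calculus is needed. The formulas for the optimum belong to \cite{Chen10b,SL}, and the devices behind the identity are classical: Carath\'eodory's subtraction of a total derivative \cite{Caratheodory}, Bogomolny's completion of the square \cite{Bogomolny76}, and the projective symmetry of the inverse-square potential \cite{AFF76}. Our contribution is the proof obtained by combining them. Afterwards, and independently, we confirm the expectation in \cite{SL} that a bang-singular-bang policy is optimal for $|u|\leq1$, for durations near the minimum time and expansion factors $\gamma>(3+2\sqrt2)^{1/4}$.

\section{FORMULATION OF THE OPTIMAL CONTROL PROBLEMS}

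We use the model of \cite{SL}. The trap frequency $\omega(t)$ goes from $\omega_0$ to $\omega_T<\omega_0$, time is measured in units of $1/\omega_0$, and
\begin{equation}
u=\omega^2/\omega_0^2,\qquad \gamma=\sqrt{\omega_0/\omega_T}>1 .
\end{equation}
The scaling factor $x_1>0$ of the wavefunction obeys the Ermakov equation
\begin{equation}
\label{system}
\dot x_1=x_2,\qquad \dot x_2=-ux_1+\frac{1}{x_1^3}.
\end{equation}
The cooling is frictionless when $(x_1,x_2)$ is steered from $(1,0)$ to $(\gamma,0)$ \cite{Chen10a}. If this takes time $T$, the time-averaged energy of the $n$th mode, in units of $(n+1/2)\hbar\omega_0$, is \cite{Chen10b}
\begin{equation}
\label{cost}
\overline E=\frac{2J}{T},\qquad J=\frac12\int_0^T\left(x_2^2+\frac{1}{x_1^2}\right)dt .
\end{equation}

An unbounded control is an integrable function plus finitely many Dirac impulses. The impulse $\alpha\delta(t-t_0)$ leaves $x_1$ unchanged and adds $-\alpha x_1(t_0)$ to $x_2$. The boundary conditions on the state are imposed at $0^-$ and $T^+$ and, as in \cite{SL}, none is imposed on $u$. Controls that differ only in their function values on a null set are identified.

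\begin{problem}
\label{energyproblem}
For a given $T>0$, minimize $\overline E$ over the controls that steer (\ref{system}) from $(1,0)$ to $(\gamma,0)$ in time $T$.
\end{problem}

\begin{problem}
\label{timeproblem}
For a given $E>0$, minimize $T$ over the controls that perform the same transfer with $\overline E=E$.
\end{problem}

We write $x$ for $x_1$. A \emph{path} on $[0,T]$ is a positive Lipschitz function $x$ with $x(0)=1$ and $x(T)=\gamma$. Every transfer gives a path, and (\ref{cost}) with $x_2=\dot x$ defines $J$ and $\overline E$ for all paths.

\section{SINGULAR SOLUTION}

\subsection{Unbounded Control}

For $T>0$ put $R=\sqrt{\gamma^2+T^2}$ and
\begin{equation}
\label{Estar}
E_*(T)=\frac{\gamma^2+1-2R}{T^2}+\frac{2}{T}\ln\frac{R+T}{\gamma}.
\end{equation}
The following is the main result of \cite{SL}, with global optimality and uniqueness made explicit.

\begin{theorem}
\label{main}
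Let $\gamma>1$ and let the control be unbounded.

(a) For every $T>0$, the minimum in Problem~\ref{energyproblem} is $E_*(T)$. The only optimal path is
\begin{equation}
\label{y}
y(t)=\sqrt{\left(1+\frac{R-1}{T}\,t\right)^2-t^2},
\end{equation}
and the only optimal control is
\begin{equation}
\label{control}
u(t)=-\frac{R-1}{T}\,\delta(t)+\frac{2}{y^4(t)}+\frac{\gamma^2-R}{\gamma^2T}\,\delta(t-T).
\end{equation}
This control is singular on $(0,T)$.

(b) The function $E_*$ is a strictly decreasing bijection of $(0,\infty)$ onto itself. For every $E>0$, the only solution of Problem~\ref{timeproblem} is (\ref{control}), with $T$ determined by $E_*(T)=E$.
\end{theorem}

\begin{IEEEproof}
(a) Let $q(t)=1+kt$ be the affine function with $q(T)=R-T$. It is positive on $[0,T]$, and $\gamma^2/q(T)=R+T$. For any path $x$ set
\begin{equation*}
r=\dot x-\frac1x-\frac{kx}{q}.
\end{equation*}
Expanding the square, we have almost everywhere
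\begin{align}
\dot x^2+\frac{1}{x^2}
&=r^2+\frac{2kx\dot x}{q}-\frac{k^2x^2}{q^2}+\frac{2\dot x}{x}-\frac{2k}{q}\nonumber\\
\label{square}
&=r^2+\frac{d}{dt}\left(\frac{kx^2}{q}+2\ln\frac{x}{q}\right).
\end{align}
Between $0$ and $T$ the expression in parentheses changes by
\begin{equation*}
k(R+T-1)+2\ln\frac{R+T}{\gamma}=TE_*(T),
\end{equation*}
because $kT=R-T-1$ and $(R-1)^2-T^2=\gamma^2+1-2R$. Hence every path satisfies
\begin{equation}
\label{gap}
\overline E=E_*(T)+\frac1T\int_0^Tr^2\,dt\ \geq\ E_*(T).
\end{equation}
Since $x(0)=q(0)=1$ and
\begin{equation*}
\frac{2x}{q^2}\,r=\frac{d}{dt}\left(\frac{x^2}{q^2}-\frac{2t}{q}\right),
\end{equation*}
equality holds in (\ref{gap}) exactly when $x^2=q(q+2t)$, that is, when $x=y$. The function $y$ is indeed a path, as $q>0$ and $y^2(T)=(R-T)(R+T)=\gamma^2$.

It remains to read off the control. From $\dot y=1/y+ky/q$ we get
\begin{equation}
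\label{ydd}
\ddot y=-\frac{\dot y}{y^2}+\frac{k}{qy}=-\frac{1}{y^3},
\end{equation}
so (\ref{system}) holds on $(0,T)$ if and only if $u=2/y^4$. The same relation gives $\dot y(0)=(R-1)/T$ and $\dot y(T)=(\gamma^2-R)/(\gamma T)$. Starting and ending at rest therefore fixes the two impulses in (\ref{control}). Finally, by (\ref{ydd}), the pair $(\lambda_1,\lambda_2)=(\dot y,0)$ solves the adjoint equations
\begin{equation*}
\dot\lambda_1=-\frac{1}{y^3}+\lambda_2\left(u+\frac{3}{y^4}\right),\qquad \dot\lambda_2=\dot y-\lambda_1
\end{equation*}
associated with (\ref{system}) and the cost $J$. The switching function $-\lambda_2$ thus vanishes identically, which is the definition of a singular arc.

(b) Let $T'>T$, and stretch $y$ to the path $y(tT/T')$ on $[0,T']$. The average of $1/x^2$ is unchanged. The average of $\dot x^2$, which is positive, is multiplied by $(T/T')^2<1$. So (\ref{gap}) gives $E_*(T')<E_*(T)$. By (\ref{Estar}), $E_*$ is continuous, tends to $\infty$ as $T\to0$, and tends to $0$ as $T\to\infty$. Hence exactly one $T$ satisfies $E_*(T)=E$.

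A transfer of duration $S$ with $\overline E=E$ has $E_*(S)\leq E=E_*(T)$ by (\ref{gap}), so $S\geq T$. By (a), the control (\ref{control}) attains $S=T$ and no other control does.
\end{IEEEproof}

The other features of the solution described in \cite{SL} are now immediate. The first impulse is negative, and the last has the sign of $\gamma\sqrt{\gamma^2-1}-T$. By (\ref{ydd}), the singular arc lies on the curve
\begin{equation}
\label{singular}
x_2^2=c+\frac{1}{x_1^2},
\end{equation}
with $c=(R-1)^2/T^2-1$. If $J$ is minimized with $T$ free, we use (\ref{square}) with $k=0$, $q=1$, that is,
\begin{equation}
\label{k0}
\dot x^2+\frac1{x^2}=\left(\dot x-\frac1x\right)^2+2\frac{d}{dt}\ln x .
\end{equation}
This gives $J\geq\ln\gamma$, with equality exactly when $x^2=1+2t$ and $T=(\gamma^2-1)/2$.

The last case also explains where (\ref{square}) comes from. Equation (\ref{k0}) is the usual completion of the square \cite{Bogomolny76}, and it is sharp for one duration only. The substitution $(t,x)\mapsto(t/q,x/q)$ changes $(\dot x^2+1/x^2)\,dt$ by an exact differential \cite{AFF76} and turns (\ref{k0}) into (\ref{square}). The new parameter $k$ can then be matched to any duration.

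\subsection{Bounded Control}

The proof of Theorem~\ref{main} is complete and uses nothing from this subsection. We now impose $|u|\leq1$ and assume, as in the bounded case discussed in \cite{SL}, that $\gamma^4>3+2\sqrt2$. Equivalently,
\begin{equation*}
M=\tfrac12(\gamma^2+\gamma^{-2})>\sqrt2 .
\end{equation*}
We first recall the policy constructed there. The arc leaving $(1,0)$ with $u=-1$ is
\begin{equation}
\label{first}
x_1^2=\cosh2t,\qquad x_2^2=x_1^2-x_1^{-2}.
\end{equation}
With $\tau=T-t$, the arc entering $(\gamma,0)$ with $u=1$ is
\begin{equation}
\label{last}
x_1^2=\gamma^2\cos^2\tau+\gamma^{-2}\sin^2\tau,\quad x_2^2=2M-x_1^2-x_1^{-2}.
\end{equation}
For $0\leq c\leq M-2/M$, the upper branch of (\ref{singular}) leaves the first arc at $x_1^2=w_1\in[\sqrt2,M]$ and reaches the second at $x_1^2=w_2\in[M,\gamma^2)$, where
\begin{equation*}
w_1-\frac{2}{w_1}=c=2M-w_2-\frac{2}{w_2}.
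\end{equation*}
The outer expressions are strictly monotone on these intervals, so $w_1,w_2$ are unique and continuous in $c$. Let $v_c$ be the control that takes the values $-1$, $2/x_1^4$, $1$ on the three successive arcs. It respects the bound, since $x_1^4\geq2$ after the first junction. Its duration is
\begin{multline}
\label{duration}
T(c)=\frac12\cosh^{-1}w_1+\frac{w_2-w_1}{\sqrt{1+cw_1}+\sqrt{1+cw_2}}\\
+\frac12\cos^{-1}\frac{w_2-M}{\gamma^2-M},
\end{multline}
where the last term, the time spent on the final arc, is at most $\pi/4$.

\begin{theorem}
\label{bounded}
Let $\gamma^4>3+2\sqrt2$ and $0\leq c\leq M-2/M$. Among measurable controls with $|u|\leq1$, the only solution of Problem~\ref{energyproblem} with $T=T(c)$ is $v_c$.
\end{theorem}

\begin{IEEEproof}
Let $z$ be the path of $v_c$, and let $x\neq z$ be the path of another transfer of the same duration with $|u|\leq1$. Strict convexity of the running cost, integration by parts and (\ref{system}) give
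\begin{align*}
J(x)-J(z)&>\int_0^T\left[\dot z(\dot x-\dot z)-\frac{x-z}{z^3}\right]dt\\
&=\int_0^Tz\left(v_c-\frac{2}{z^4}\right)(x-z)\,dt .
\end{align*}
The factor $v_c-2/z^4$ is negative on the first arc, zero on the second and nonnegative on the third. Appendix~\ref{comparison} shows that $x\leq z$ on the first arc and $x\geq z$ on the third. Hence $J(x)>J(z)$.
\end{IEEEproof}

At $c=M-2/M$ the singular arc disappears, and (\ref{duration}) equals $T_{\min}=\frac12\cosh^{-1}M+\pi/4$, the minimum transfer time \cite{Stefanatos11}. We have $T(0)>T_{\min}$, because between the junctions the singular arc has smaller speed $x_2$ than the bang arcs it replaces. By continuity, Theorem~\ref{bounded} covers every duration in $[T_{\min},T(0)]$.

\section{CONCLUSION AND FUTURE WORK}

The averaged energy of any frictionless transfer exceeds $E_*(T)$ by the mean square of an explicit residual. For unbounded controls, this fact identifies the singular control as the unique global minimizer of the energy at fixed duration and, after a stretching of time, of the duration at fixed energy. For $|u|\leq1$ we proved optimality of the bang-singular-bang policy when $\gamma^4>3+2\sqrt2$ and $T_{\min}\leq T\leq T(0)$. Longer durations, smaller expansion factors and other control bounds are not treated here and would be the natural next cases of the bounded problem.

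\appendices
\section{}
\label{comparison}

We prove the comparison used in Theorem~\ref{bounded}. Let $x$ solve $\ddot x+ux=x^{-3}$ with $|u|\leq1$, $x(0)=a>0$ and $\dot x(0)=0$. Differentiation shows that $\zeta=x\exp(i\int_0^tx^{-2}ds)$ solves $\ddot\zeta+u\zeta=0$, with $\zeta(0)=a$ and $\dot\zeta(0)=i/a$. This gives Pinney's formula \cite{Pinney50}
\begin{equation*}
x^2=a^2\xi^2+a^{-2}\eta^2,
\end{equation*}
where $\xi,\eta$ solve the linear equation with initial data $(1,0)$ and $(0,1)$. Variation of constants gives the two representations
\begin{align*}
\xi(t)&=1-\int_0^t(t-s)\,u(s)\,\xi(s)\,ds\\
&=\cos t+\int_0^t\sin(t-s)\,(1-u(s))\,\xi(s)\,ds,
\end{align*}
and likewise for $\eta$, with leading terms $t$ and $\sin t$. Iterating the first yields $|\xi|\leq\cosh t$ and $|\eta|\leq\sinh t$. Iterating the second produces only nonnegative terms when $0\leq t\leq\pi/2$, so there $\xi\geq\cos t$ and $\eta\geq\sin t$.

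For a transfer $x$, the choice $a=1$ gives $x^2(t)\leq\cosh2t$. Reversing time and taking $a=\gamma$ gives $x^2(T-\tau)\geq\gamma^2\cos^2\tau+\gamma^{-2}\sin^2\tau$ for $0\leq\tau\leq\min(T,\pi/2)$. By (\ref{first}) and (\ref{last}), these are the required inequalities.

\end{document}
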